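# On Dominating Isotonic Regression by Proper Bayes Estimators Under General Error Distributions and Power-Type Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study simultaneous estimation of $k$ order restricted location parameters under a sum of convex losses of power type, such as $|t|^p$ with $p>1$. The error density is known, has sufficiently many moments and satisfies two mild regularity conditions. No symmetry, independence or unimodality is required. If $k\ge3$ and the errors have full support, we show that some proper Bayes estimator has strictly smaller risk than isotonic regression at every parameter value. This estimator is admissible and minimax. Without the support condition, a proper Bayes estimator retains any prescribed fraction, less than one, of the risk improvement of isotonic regression. Both results follow from an approximation theorem that holds on every closed convex parameter space with interior, except a half-line, a half-plane and $\mathbb R^k$ with $k\le4$. The normal model shows that all these exceptions are needed. The priors solve a maximization problem and are not given in closed form.

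## 1. Introduction

Location parameters are often known to be ordered before any data are seen. For instance, the mean responses to $k$ increasing doses of a drug may be assumed to satisfy $\theta_1\le\dots\le\theta_k$. Robertson et al. (1988) and van Eeden (2006) survey the resulting estimation problems.

Two kinds of improvement over the best location equivariant estimator (BLEE) are common. The first truncates the BLEE to the parameter space, as isotonic regression does. The second is the generalized Bayes estimator for the uniform prior on that space. Blumenthal and Cohen (1968) studied the latter for two populations. Garg and Misra (2023) obtained both kinds for symmetric bivariate distributions under general convex losses, and asked for a multivariate theory. For normal errors and squared error loss, the uniform prior estimator improves on the BLEE in every dimension (Hartigan, 2004), but on polyhedral cones it is inadmissible for $k\ge3$ (Tsukuma and Kubokawa, 2008).

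Truncated estimators are typically inadmissible too (Sacks, 1963; Charras and van Eeden, 1991). Improving on them is delicate even for one positive normal mean (Shao and Strawderman, 1996). The most satisfactory replacement would be a dominating estimator that is Bayes for a proper prior. In the unrestricted normal problem, Strawderman (1971, 1972) found that dimension five is the threshold for proper Bayes minimax estimators. The later constructions of Fourdrinier et al. (1998, 2008) and Bhagwat et al. (2026) concern normal distributions or their scale mixtures, and depend on Stein-type identities for the risk.

In this paper we work without such identities. The loss is of power type (Assumption D1), and the density is arbitrary apart from moment and regularity conditions (Assumption D2). The parameter space is closed and convex, has interior, and is not one of the exceptions listed in the abstract. Our results are the following.

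* Take any estimator that approaches the BLEE fast enough away from the boundary and grows at most linearly outside the parameter space. A proper Bayes estimator does better, up to an arbitrarily small allowance that decays away from the boundary (Theorem 2.1.1).
* Suppose that the errors have full support. Under order restrictions, every truncation of the BLEE, in the sense of Section 2.2, is strictly dominated by a proper Bayes estimator. For squared error loss this holds under any finite system of linear inequalities (Theorem 2.2.1).
* Whatever the support, proper Bayes minimax estimators exist under any nontrivial partial order when $k\ge3$, and in the unrestricted problem when $k\ge5$ (Corollary 2.2.1).

We start from a diffuse prior whose square root is superharmonic, as suggested by the risk approximations of Brown (1979). We add a least favourable correction, following the restricted Bayes ideas of Hodges and Lehmann (1952) and Kempthorne (1988). The main task is to show that the correction has finite mass. For this we adapt the Caccioppoli–De Giorgi localization method of elliptic equations to risk functions, using a vector field of the kind introduced by Bogovskii (1979).

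Section 2.1 proves the approximation theorem and Section 2.2 the dominance results. Section 3 treats the exceptional parameter spaces in the normal model. Section 4 contains concluding remarks.

## 2. Improved proper Bayes estimators for restricted location parameters

Let $X=\theta+Z$, where $Z$ has a known Lebesgue density $f$ on $\mathbb R^k$ and $\theta$ belongs to a closed convex set $\Theta$ with nonempty interior. The risk of an estimator $\delta$ is
$$R(\theta,\delta)=E\,L(\delta(X)-\theta),\qquad L(y)=\sum_{i=1}^kW(y_i).$$

**Assumption D1.** $W$ is even and continuously differentiable, with $W(0)=0$. On $(0,\infty)$ it is twice continuously differentiable, $W'>0$, and $\tau\le tW''(t)/W'(t)\le q$ for some constants $0<\tau\le1\le q$.

This covers $|t|^p$ for every $p>1$, and positive linear combinations of finitely many such losses. Put $n=2/\tau$.

**Assumption D2.** $E|Z|^{4q+n+13}<\infty$ and $EW'(Z_i)=0$ for each $i$. Moreover:

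(a) each function $b\mapsto EW'(Z_i+b)$ is differentiable at $0$;

(b) the matrix $B=E[\nabla L(Z)Z^\top]$ is nonsingular.

The centering says that $X$ is the BLEE, and it can be arranged by subtracting a constant vector from $X$. Condition (a) holds if $W\in C^2(\mathbb R)$, or if the marginal densities are bounded. Condition (b) holds under squared error loss, for independent components, and for elliptical distributions.

We write $C$ and $c$ for positive constants whose values may change. By D1, $W'(t)/t^\tau$ is nondecreasing and $W'(t)/t^q$ is nonincreasing on $(0,\infty)$. Hence $W(t)\asymp tW'(t)$, $L(y)\asymp W(|y|)$, $L(y+y')\le C(L(y)+L(y'))$, and
$$|\nabla L(y)|\le C(1+|y|)^q,\qquad |\nabla L(y)-\nabla L(y')|\le C|y-y'|^\tau(1+|y|+|y'|)^q. \tag{2.1}$$
Let $r(b)=EL(Z+b)$ and $r_0=r(0)$. The function $r$ is strictly convex, and
$$r(b)=r_0+\tfrac12b^\top Jb+o(|b|^2)\qquad(b\to0). \tag{2.2}$$
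Here $J$ is diagonal, and $J_{ii}\ge EW''(Z_i)>0$ by Fatou's lemma.

Let $d(x)=\operatorname{dist}(x,\mathbb R^k\setminus\Theta)$ and $\omega(x)=1/(1+d(x))$, with $\omega=0$ if $\Theta=\mathbb R^k$. We call an estimator $\delta(x)=x+j(x)$ **regular** if
$$|j(x)|\le C\{\omega(x)^n+\operatorname{dist}(x,\Theta)\}.$$
Since $\omega(\theta+z)\le(1+|z|)\omega(\theta)$, a regular estimator satisfies
$$|j(\theta+z)|\le C\min\{1+|z|,\ (1+|z|)^{n+1}\omega(\theta)^n\},\qquad\theta\in\Theta. \tag{2.3}$$
Its risk is therefore bounded on $\Theta$. The risk is also continuous, because translation is continuous in polynomially weighted $L^1$. Both statements hold equally when $j$ is bounded.

For a finite measure $\pi$, let $E_\pi$ denote integration of $(\theta,Z)$ against $\pi(d\theta)f(z)\,dz$, and put $m_\pi=f*\pi$. Every prior constructed below has an absolutely continuous part with positive density on $\Theta$. Then $P_\theta(m_\pi(X)=0)$ vanishes almost everywhere on $\Theta$, and so everywhere on $\Theta$ by continuity. By strict convexity, the Bayes estimator $\delta_\pi(x)=x+g(x)$ is unique $P_\theta$-almost surely for each $\theta\in\Theta$. Hence it is admissible. It satisfies
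$$E_\pi[\nabla L(Z+g(X))\mid X]=0,\qquad L(g(X))\le C\,E_\pi[L(Z)\mid X]. \tag{2.4}$$
The inequality follows from $L(g)\le C(L(Z+g)+L(Z))$ and the optimality of $g$.

Finally, we call $\Theta$ **exceptional** if it is a half-line in $\mathbb R$, a half-plane in $\mathbb R^2$, or $\mathbb R^k$ with $k\le4$.

### 2.1. Approximation of a regular estimator by proper Bayes estimators

Throughout this subsection D1 and D2 hold and $\Theta$ is not exceptional. The first lemma controls the cost of localizing a risk comparison.

**Lemma 2.1.1.** For all $y,y'\in\mathbb R^k$ and $s,s'\ge0$,
$$s^2\{L(y)-L(y')\}+s'^2\,\nabla L(y)\cdot(y'-y)\le C(s-s')^2\{L(y)+L(y')\}.$$

*Proof.* It suffices to treat $k=1$ and $y\ne y'$. The case $y=0$ is trivial. Put $P=W'(y)(y'-y)$ and $D=W(y')-W(y)-P>0$. Since $W(t)\asymp tW'(t)$, we have $|P|\le C(W(y)+W(y'))$.

Within distance $|y|/2$ of $y$ we have $W''\ge c|W'(y)|/|y|$. Together with convexity, this gives
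$$D\ge c|W'(y)|\min\{|y'-y|^2/|y|,\ |y'-y|\}.$$
Thus $P^2\le CD(W(y)+W(y'))$. The left side of the assertion equals
$$-s^2D+2s(s'-s)P+(s'-s)^2P\le(s'-s)^2(P^2/D+P).\qquad\square$$

Translate $\Theta$ so that $0\in\Theta$. As $\lambda\to\infty$, the sets $\Theta/\lambda$ decrease to the recession cone $\mathcal C\subset\Theta$. So, in any fixed bounded region, all points of $\Theta/\lambda$ are within $o(1)$ of $\mathcal C$. Put
$$\Gamma=B^\top J^{-1}B,\qquad\Delta_\Gamma=\operatorname{div}(\Gamma\nabla),\qquad\|y\|^2=y^\top\Gamma^{-1}y.$$
The next lemma collects classical facts about cones.

**Lemma 2.1.2.** Suppose that $\mathcal C$ has nonempty interior. There is a locally Lipschitz function $H$ on $\mathbb R^k$, homogeneous of some degree $\alpha\ge0$, such that:

* $H>0$ and $\Delta_\Gamma H=0$ in the interior of $\mathcal C$, and $H=0$ elsewhere;
* $H(y+e)\ge H(y)$ for all $y\in\mathbb R^k$ and $e\in\mathcal C$;
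* $N:=k+2\alpha>4$.

*Proof.* If $\mathcal C=\mathbb R^k$, then $\Theta=\mathbb R^k$ and $k\ge5$, and we take $H=1$. Otherwise $k\ge2$, and a linear change of variables reduces the problem to $\Gamma=I$. Let $H(y)$ be $|y|^\alpha$ times the principal Dirichlet eigenfunction of the spherical section of $\mathcal C$, where $\alpha(\alpha+k-2)$ is the eigenvalue.

By strict domain monotonicity of the eigenvalue, $\alpha\ge1$, with equality only if $\mathcal C$ is a half-space. In that case $\Theta$ is a half-space and $k\ge3$. Hence $N>4$.

Barriers at supporting hyperplanes give $H(y)\le C\operatorname{dist}(y,\partial\mathcal C)$ on bounded sets. The interior gradient estimate then gives the Lipschitz property.

Finally, the probability that Brownian motion started at $y$ stays inside the cone until time $t$ is asymptotic to a fixed multiple of $H(y)t^{-\alpha/2}$ (Bañuelos and Smits, 1997). This probability does not decrease when $y$ is replaced by $y+e$ with $e\in\mathcal C$. $\square$

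Choose $\gamma$ with $N<4\gamma<\min\{N+1,\,2N-4\}$, and put $s=4\gamma-N\in(0,1)$. For $0<\sigma\le1$, let
$$u_\sigma(y)=H(y)(\sigma+\|y\|^2)^{-\gamma}.$$
Differentiation shows that, for a constant $c_1>0$,
$$-\frac{2\Delta_\Gamma u_\sigma}{u_\sigma}=4\gamma\,\frac{N\sigma+(N-2\gamma-2)\|y\|^2}{(\sigma+\|y\|^2)^2}\ge4c_1 \tag{2.5}$$
at interior points of $\mathcal C$ with $\sigma+\|y\|^2\le2^8$. If $\mathcal C$ has empty interior, we put instead $u_\sigma=0$, $s=1/2$ and $c_1=1$.

Fix a regular estimator $\delta=x+j$ and a number $\varepsilon>0$. For $S\ge1$ and $i=0,1,\dots$, define
$$\langle\theta\rangle=(S^2+\|\theta\|^2)^{1/2},\qquad U_i=\{\theta\in\Theta:\ 2^{i-1}S<\langle\theta\rangle<2^{i+1}S\}.$$
Our target risk is the bounded continuous function
$$T(\theta)=R(\theta,\delta)+\varepsilon\,\omega(\theta)^{n+1}-\frac{c_1}{16\langle\theta\rangle^2}.$$
Let $\pi_0$ and $\pi_1$ have densities $S^{-k}u_1(\theta/S)^2$ and $S^{-4}e^{-|\theta|}$ on $\Theta$. Their masses are bounded uniformly in $S$, by the choice of $\gamma$. For $0<\eta\le1$, let
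$$\mathcal M=\{\mu\ge0\text{ on }\Theta:\ \mu(U_i)\le\eta2^{-is}\text{ for all }i\}.$$

**Lemma 2.1.3.** There is $\mu\in\mathcal M$ such that, for $\pi=\pi_0+\pi_1+\mu$:

(i) $R(\theta,\delta_\pi)\ge T(\theta)$ for $\mu$-almost every $\theta$;

(ii) if $\mu(U_i)<\eta2^{-is}$ for all $i$, then $R(\theta,\delta_\pi)\le T(\theta)$ for all $\theta\in\Theta$.

*Proof.* The sets $U_i$ are bounded, relatively open and cover $\Theta$. Hence $\mathcal M$ is bounded, tight and weakly closed, and so weakly compact. The Bayes risk $\mathcal B(\pi)$ is the infimum of the integrated risks of the estimators $x+g(x)$ with $g$ bounded. It is therefore weakly upper semicontinuous. Choose $\mu\in\mathcal M$ to maximize
$$\mathcal B(\pi_0+\pi_1+\mu)-\int T\,d\mu .$$

Let $\nu$ be a signed measure with $\mu+t\nu\in\mathcal M$ for small $t>0$, and let $\delta_t$ be Bayes for $\pi+t\nu$. Since $\mathcal B(\pi+t\nu)\ge\mathcal B(\pi)+t\int R(\theta,\delta_t)\,d\nu$, maximality gives
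$$\int\{R(\theta,\delta_t)-T(\theta)\}\,d\nu\le0 .$$
The posterior losses are convex and converge pointwise to a strictly convex coercive function. So $\delta_t\to\delta_\pi$ almost everywhere on $\{m_\pi>0\}$ as $t\to0$.

For (i), take $\nu=-\mu|_A$, with $A$ any Borel set. For $t\le1/2$ we have $\pi/2\le\pi+t\nu\le\pi$, so (2.4) permits dominated convergence. For (ii), take $\nu$ to be the unit mass at $\theta$ and use Fatou's lemma. $\square$

The main step is to show that none of the constraints defining $\mathcal M$ is active.

**Lemma 2.1.4.** There are $\eta$ and $S$ such that every $\mu\in\mathcal M$ with property (i) of Lemma 2.1.3 satisfies $\mu(U_i)\le\frac12\eta2^{-is}$ for all $i$.

*Proof.* We use positive parameters that are chosen in the order
$$t,\quad K,\quad\varepsilon_1,\quad M,\quad\ell,\quad\eta,\quad\rho,\quad S .$$
Of these, $t,K,M,S$ are large and the others are small. The constants $C,c$ do not depend on them. A constant with a parameter as subscript may depend on that parameter and on the earlier ones. The symbol $o(1)$ refers to $S\to\infty$ and $o_\rho(1)$ to $\rho\to0$, with the earlier parameters fixed. All estimates are uniform in $i$ and $\mu$.

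Fix $i$. Put $\lambda=2^iS$, $\sigma=4^{-i}$ and
$$Q_l=\{y:\ 2^{-l}<(\sigma+\|y\|^2)^{1/2}<2^l\},\qquad l=1,\dots,5.$$
Each $Q_l$ is at distance at least $c$ from the complement of $Q_{l+1}$. Take smooth functions $\chi,\zeta$ with
$$1_{Q_1}\le\chi\le1_{Q_2},\qquad 1_{Q_4}\le\zeta\le1_{Q_5},$$
whose derivatives are bounded uniformly in $\sigma$.

Let $v=\zeta u_\sigma$ and $p(x)=\lambda^{-k}v(x/\lambda)^2$. The function $v$ is bounded and Lipschitz, uniformly in $\sigma$, so
$$p(x')\le2p(x)+C|x-x'|^2\lambda^{-k-2}. \tag{2.6}$$
By homogeneity, $2^{is}\pi_0$ has density $\lambda^{-k}u_\sigma(\theta/\lambda)^2$. Therefore
$$2^{is}\pi=p(\theta)\,d\theta+\nu,$$
where $\nu\ge0$ and $\nu=2^{is}(\mu+\pi_1)$ on $\lambda Q_4$.

We have $2^{is}\pi_1(\lambda Q_4)=O(\lambda^{-3})$. For $i\le4$ this comes from the factor $S^{-4}$, and for $i\ge5$ from the exponential decay. Thus, for large $S$,
$$\nu(\lambda Q_4)\le C\eta,\qquad\nu(\Theta)\le C\lambda .$$
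It suffices to prove that $\int\chi(\theta/\lambda)^2\,d\nu\le\eta/2$.

*Step 1: moments of the Bayes estimator.* Write $\delta_\pi=x+g$ and
$$\Xi=(1+|Z|)^4\{1+L(Z)+L(g(X))\}.$$
We claim that
$$E_\nu[\Xi;\ |Z|>c\lambda]=o(1),\qquad E_\nu[\Xi^2;\ X\in\lambda Q_3]\le C\eta. \tag{2.7}$$
We have $\Xi^2\le C\{(1+|Z|)^{4q+12}+L(g)^4\}$. By (2.4) and Jensen's inequality, $E_\nu\Xi^2\le C\lambda$. The first expectation in (2.7) is therefore at most $C\lambda P(|Z|>c\lambda)^{1/2}=o(1)$.

For the second, put $\Lambda_\nu=(L^4f)*\nu$ and $\Lambda_p=(L^4f)*p$. By (2.4),
$$L(g)^4\le C(\Lambda_\nu+\Lambda_p)/(m_\nu+m_p).$$
Two applications of (2.6) give $\Lambda_p\le C(m_p+\lambda^{-k-2})$. Hence
$$L(g)^4m_\nu\le C(\Lambda_\nu+m_\nu+\lambda^{-k-2}).$$
If $X\in\lambda Q_3$, then $\theta\in\lambda Q_4$ or $|Z|>c\lambda$. Consequently
$$E_\nu[(1+|Z|)^{4q+12};\ X\in\lambda Q_3]\le C\eta+o(1).$$
Integrating the previous inequality over $\lambda Q_3$ now proves (2.7).

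*Step 2: a comparison vector field.* Let $\bar B(x,r)$ denote a closed ball. The set where $\nu$ is not small relative to $p$ is
$$A=\{x:\ \nu(\lambda Q_4\cap\bar B(x,M+2t))>\varepsilon_1p(x)\}.$$
Fubini's theorem gives $\int_Ap\le C_M\eta$. Let $\phi_M$ be the dilation by $M$ of a fixed smooth probability density supported in the unit ball, and put $a=1_A*\phi_M$. On $\{v>0\}$ put $\beta_*=2J^{-1}B\nabla v/v$.

We construct $h(x)=\lambda^{-1}\beta(x/\lambda)$, with $|\beta|\le C_\rho$, such that
$$\lambda^2\{r_0-EL(Z+h(\theta+Z))\}\ge3c_1+Ka(\theta),\qquad\theta\in\Theta\cap\lambda Q_2, \tag{2.8}$$
and
$$\int\chi^2v^2|\beta-\beta_*|^2\,dy\le C_M\ell^2\eta+o_\rho(1). \tag{2.9}$$

Suppose first that $\mathcal C$ has an interior point $e_0$. Put
$$\tilde v(y)=v(y+\rho e_0),\qquad G(x)=\tilde v(x/\lambda)^2,\qquad O=\{y\in Q_3:\ y+\rho e_0/2\in\mathcal C\}.$$
On $O$ the function $\tilde v$ is smooth and at least $c_\rho$, and its derivatives up to order three are bounded by $C_\rho$. For large $S$, the set $O$ contains a ball of radius $c_\rho$ about each point of $(\Theta/\lambda)\cap Q_2$.

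Let $\kappa$ be a fixed smooth probability density with compact support in the interior of $\mathcal C$. Define
$$F=(1_AG)*\phi_M,\qquad V(x)=\int_0^{\ell\lambda}\!\!\int e\,F(x-re)\,\kappa(e)\,de\,dr .$$
Writing $\bar F(x)=\int F(x-\ell\lambda e)\kappa(e)\,de$, we have
$$\operatorname{div}V=F-\bar F,\qquad\lambda^{-k}\int F\le C_M\eta+C\rho. \tag{2.10}$$
Set $h=0$ outside $\lambda O$. On $\lambda O$ set $h=h_0+h_1$, where
$$h_0=J^{-1}B\,\nabla G/G,\qquad h_1=-K\lambda^{-2}(B^\top)^{-1}V/G .$$

We first bound $h$ and its derivatives. Let $x\in\lambda O$, $r\ge0$, $e\in\operatorname{supp}\kappa$ and $|z|\le M$. The monotonicity of $H$ gives $G(x-re-z)\le CG(x)$ for large $S$. We may place derivatives on $\phi_M$, or on $\kappa$ after integrating by parts. Thus
$$\Big|\nabla_x^l\int eF(x-re)\kappa(e)\,de\Big|\le C\min\{M^{-l},r^{-l}\}\,G(x),\qquad l=0,1,2.$$
It follows that $|V|\le C\ell\lambda G$, $|\nabla V|\le CG\log\lambda$ and $|\nabla^2V|\le CG/M$. So, inside $\lambda O$,
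$$|h_1|\le\frac{CK\ell}{\lambda},\quad |h|\le\frac{C_\rho}\lambda,\quad|\nabla h|\le\frac{C_\rho\log\lambda}{\lambda^2},\quad|\nabla^2h|\le\frac{CK/M+o(1)}{\lambda^2}.$$

For $\theta\in\Theta\cap\lambda Q_2$ and all $z$, we deduce that
$$|h(\theta+z)-h(\theta)|\le C_\rho|z|\lambda^{-2}\log\lambda,$$
$$|h(\theta+z)-h(\theta)-\nabla h(\theta)z|\le(CK/M+o(1))|z|^2\lambda^{-2}.$$
For $|z|<c_\rho\lambda$ these are Taylor's formula. For larger $z$ they follow from the bounds on $h$ and $\nabla h(\theta)$. Now (2.1) and (2.2) yield
$$r_0-EL(Z+h(\theta+Z))\ge\big[-\operatorname{div}(B^\top h)-\tfrac12h^\top Jh\big](\theta)-\frac{CK/M+o(1)}{\lambda^2}. \tag{2.11}$$
Direct computation and (2.10) give
$$\lambda^2\big[-\operatorname{div}(B^\top h)-\tfrac12h^\top Jh\big]=-\frac{2\Delta_\Gamma\tilde v}{\tilde v}(\theta/\lambda)+K\,\frac{F-\bar F}{G}-\frac{\lambda^2}2h_1^\top Jh_1 .$$

The first term is at least $4c_1$ by (2.5). Also $F(\theta)/G(\theta)=a(\theta)+o(1)$. If $\bar F(\theta)>0$, then $\theta/\lambda+\rho e_0$ is within $o(1)$ of $\mathcal C+\ell\operatorname{supp}\kappa$, so the monotonicity of $H$ gives $G(\theta)\ge c_\ell$. Since $\bar F\le C(\ell\lambda)^{-k}\int F$, we obtain $\bar F/G\le C_\ell(\eta+\rho)$. The left side of (2.8) is therefore at least
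$$4c_1+Ka(\theta)-CK/M-CK^2\ell^2-C_\ell(\eta+\rho)-o(1).$$
This proves (2.8) when the parameters are chosen in the stated order.

For (2.9), note that $\{\chi v>0\}\subset O$ and that $v\le C\tilde v$ on this set. Thus $v^2|\nabla\tilde v/\tilde v-\nabla v/v|^2$ is bounded there by $C$. As $\rho\to0$, it tends to zero uniformly away from $\partial\mathcal C$. So $h_0$ contributes $o_\rho(1)$. Moreover $v^2|\lambda h_1|^2\le CK^2\ell|V|/\lambda$. By (2.10), the integral of this with respect to $y=x/\lambda$ is at most $CK^2\ell^2(C_M\eta+C\rho)$. This proves (2.9).

If $\mathcal C$ has empty interior, choose a unit vector $e$ orthogonal to $\mathcal C$ and put
$$\beta(y)=-(K+4c_1)(e\cdot y)(B^\top)^{-1}e\;1_{Q_3}(y).$$
Then (2.11) holds as before. For $\theta\in\Theta\cap\lambda Q_2$ we have $-\lambda^2\operatorname{div}(B^\top h)=K+4c_1$ and $\lambda h(\theta)=o(1)$. This gives (2.8), and (2.9) is trivial since $v=0$.

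*Step 3: comparison with the Bayes estimator.* By (2.1), (2.3) and Young's inequality, with $j$ and $h$ evaluated at $X=\theta+Z$,
$$E|L(Z+j+h)-L(Z+j)-L(Z+h)+L(Z)|\le C_\rho\lambda^{-\tau}\omega(\theta)^n\le\varepsilon\omega(\theta)^{n+1}+C_\rho\lambda^{-2-\tau}.$$
Here we used $(n+1)\tau=2+\tau$. On $\Theta\cap\lambda Q_2$ we have $\langle\theta\rangle\ge\lambda/4$, so (2.8) gives
$$R(\theta,\delta+h)\le T(\theta)-\lambda^{-2}(c_1+Ka(\theta)).$$

Put $Y=Z+g(X)$, $w=j+h-g$ and $\chi_x=\chi(x/\lambda)$. Inside expectations, $w$ is evaluated at $X$. Property (i) and the bound on $2^{is}\pi_1(\lambda Q_4)$ imply
$$\int\chi_\theta^2(c_1+Ka)\,d\nu\le\lambda^2E_\nu[\chi_\theta^2\{L(Y)-L(Y+w)\}]+o(1).$$
Define
$$\Psi=\chi_\theta^2\{L(Y)-L(Y+w)\}+\chi_X^2\nabla L(Y)\cdot w .$$
The variable $\chi_X^2\nabla L(Y)\cdot w$ is bounded in absolute value by $C(L(Y)+L(Y+w))$, so it is integrable. By (2.4), its integrals under $E_\nu$ and $E_p$ sum to zero. Using convexity of $L$, we get
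$$\int\chi_\theta^2(c_1+Ka)\,d\nu\le\lambda^2E_\nu\Psi+\lambda^2E_p[\chi_X^2\{L(Y+w)-L(Y)\}]+o(1). \tag{2.12}$$

*Step 4: the second term of (2.12).* Let $I=\lambda^2\int\chi_x^2\,p\,|w|^2\,1\{|g|\le t\}\,dx$. We show that
$$\lambda^2E_p[\chi_X^2\{L(Y+w)-L(Y)\}]\le C\int\chi^2v^2|\beta-\beta_*|^2\,dy-c_tI+o(1). \tag{2.13}$$
There is nothing to prove if $v\equiv0$. Put
$$\Phi_y(b)=\lambda^2E\big[v(y-Z/\lambda)^2\{L(Z+b)-L(Z)\}\big].$$
This function is convex in $b$ and vanishes at $0$. The left side of (2.13) equals $\int\chi(y)^2\{\Phi_y(j+h)-\Phi_y(g)\}\,dy$, where $j,h,g$ are evaluated at $\lambda y$.

Write $v=v(y)$. For $|b|\le t$, the Lipschitz property shows that $\Phi_y(b)$ differs from $\lambda^2v^2(r(b)-r_0)$ by at most $C_t|b|(\lambda v+1)$. Hence
$$c_t\lambda^2v^2|b|^2-C_t\le\Phi_y(b)\le C_t(\lambda^2v^2|b|^2+1),\qquad|b|\le t. \tag{2.14}$$
Also $\Phi_y\ge-C_t$ on all of $\mathbb R^k$. Indeed, if $\lambda v$ exceeds a suitable constant, then $\Phi_y>0$ on $|b|=t$, and hence beyond by convexity. Otherwise, $\Phi_y\ge-\lambda^2E[v(y-Z/\lambda)^2L(Z)]\ge-C_t$.

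For a sufficiently small $c_t'>0$, consider
$$\Omega(y)=\Phi_y(j+h)-\Phi_y(g)+c_t'\lambda^2v^2|w|^2\,1\{|g|\le t\}.$$
We bound it in three situations.

* Let $y\notin\mathcal C$. Then $v=0$. If $v(y-Z/\lambda)\ne0$, then $\lambda y-Z\in\mathcal C\subset\Theta$. So (2.3) gives
$$\Omega(y)\le CE[(1+|Z|)^{q+3};\ |Z|\ge\lambda\operatorname{dist}(y,\mathcal C)].$$
* Let $y\in\mathcal C$. Then $d(\lambda y)\ge c\lambda v$. Hence $|j+h|\le C\le t$ and $\lambda v|j+h|\le C_\rho$. The bounds on $\Phi_y$ give $\Omega(y)\le C_\rho$.
* Let $y\in Q_2$ lie in a fixed compact subset of the interior of $\mathcal C$. Then $v$ is bounded below, and $\lambda(j+h)=\beta+o(1)$ because $n\ge2$. Write $|\xi|_J^2=\xi^\top J\xi$. By (2.1) and (2.2), uniformly for bounded $\xi$,
$$\Phi_y(\xi/\lambda)=\tfrac12v^2\{|\xi-\beta_*|_J^2-|\beta_*|_J^2\}+o(1).$$
If $\lambda|g|$ exceeds a large constant independent of $S$, then (2.14) and convexity give $\Omega(y)\le0$. Otherwise we use this expansion together with $|\lambda g-\beta_*|_J^2\ge\frac12|\lambda g-\beta|_J^2-|\beta-\beta_*|_J^2$. In both cases,
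$$\Omega(y)\le v^2|\beta-\beta_*|_J^2+o(1).$$

Since $\partial\mathcal C$ has Lebesgue measure zero, integration proves (2.13).

*Step 5: the first term of (2.12).* Because $\chi\ge0$ has bounded second derivatives, $|\nabla\chi|^2\le C\chi$. Therefore
$$\lambda^2(\chi_X-\chi_\theta)^2\le C\min\{\chi_X,\chi_\theta\}|Z|^2+C\lambda^{-2}|Z|^4. \tag{2.15}$$
Lemma 2.1.1 and (2.3) now give
$$\lambda^2\Psi\le C(\chi_\theta+\lambda^{-2})\,\Xi. \tag{2.16}$$
If $\Psi\ne0$, then either $|Z|>c\lambda$ or both $\theta$ and $X$ lie in $\lambda Q_3$. By (2.7), the first case contributes at most $o(1)$ to $\lambda^2E_\nu\Psi$. In the second case, consider the event
$$\mathcal E=\{\theta,X\in\lambda Q_3,\ |Z|\le t,\ f(Z)\le t,\ |g(X)|\le t\}.$$
By (2.7) and Markov's inequality, the rest of the second case has measure at most $\iota(t)\eta$ under $E_\nu$, where $\iota(t)\to0$ as $t\to\infty$. By the Cauchy–Schwarz inequality, it contributes at most $C\iota(t)^{1/2}\eta$.

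On $\mathcal E\cap\{a(\theta)=1\}$, (2.16) gives
$$\lambda^2\Psi\le C_t\chi_\theta+o(1)\le K\chi_\theta^2+C_t/K+o(1).$$
This event contributes at most $K\int\chi_\theta^2a\,d\nu+C_t\eta/K+o(1)$.

On $\mathcal E\cap\{a(\theta)<1\}$ we have $|w|\le C_t$. Convexity and (2.15) give
$$\lambda^2\Psi\le\lambda^2(\chi_X^2-\chi_\theta^2)\nabla L(Y)\cdot w\le C_t\lambda\chi_X|w|+o(1).$$
Let $m'$ be the density of $X$ under $E_\nu$ restricted to this event, so that $\int m'\le C\eta$. If $m'(x)>0$, the definition of $a$ provides a point $x'\notin A$ with $|x-x'|\le M+t$. By (2.6),
$$m'(x)\le t\,\nu(\lambda Q_4\cap\bar B(x,t))\le t\varepsilon_1p(x')\le2t\varepsilon_1p(x)+C_M\lambda^{-k-2}.$$
The part of $m'$ exceeding $2t\varepsilon_1p$ has mass at most $C_M\lambda^{-2}$, so it contributes $o(1)$. By the Cauchy–Schwarz inequality, the remaining part contributes at most
$$C_t(\varepsilon_1\eta I)^{1/2}\le c_tI+C_t\varepsilon_1\eta,$$
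where $c_t$ is the constant of (2.13).

*Step 6: conclusion.* Insert these bounds, (2.13) and (2.9) into (2.12). The terms containing $I$ and $Ka$ cancel, which leaves
$$c_1\int\chi_\theta^2\,d\nu\le\eta\{C\iota(t)^{1/2}+C_t/K+C_t\varepsilon_1+C_M\ell^2\}+o_\rho(1)+o(1).$$
Choose $t$, $K$ and $\varepsilon_1$ so that each of the first three terms in braces is below $c_1/16$. Choose $M$ as Step 2 requires. Choose $\ell$ small enough for Step 2 and for $C_M\ell^2<c_1/16$. Choose $\eta$ as Step 2 requires. Finally, choose $\rho$ and then $S$ so that all the earlier estimates hold and the last two terms sum to at most $c_1\eta/4$. Then $\int\chi_\theta^2\,d\nu\le\eta/2$. $\square$

We can now state the approximation theorem.

**Theorem 2.1.1.** Suppose that D1 and D2 hold, and that $\Theta$ is closed and convex, has nonempty interior and is not exceptional. For every regular estimator $\delta$ and every $\varepsilon>0$, there is a probability measure $\pi$ with support $\Theta$ whose Bayes estimator is admissible and satisfies
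$$R(\theta,\delta_\pi)<R(\theta,\delta)+\varepsilon\,\omega(\theta)^{n+1}\qquad\text{for all }\theta\in\Theta .$$

*Proof.* Take $\eta$ and $S$ from Lemma 2.1.4, and $\mu$ from Lemma 2.1.3. No constraint is active, so $R(\theta,\delta_\pi)\le T(\theta)$ on $\Theta$. The measure $\pi=\pi_0+\pi_1+\mu$ is finite, and normalizing it does not change $\delta_\pi$. $\square$

### 2.2. Improvements over truncated estimators

To remove the allowance in Theorem 2.1.1, we first lower the risk near the boundary. Let
$$\Theta=\{\theta:\ D_l(\theta)\ge0,\ l=1,\dots,l_0\},\qquad D_l(\theta)=a_l\cdot\theta-b_l,\quad|a_l|=1,$$
be a polyhedron with nonempty interior. We assume that $l_0\ge1$ and that no inequality is redundant. Then $d=\min_lD_l$ on $\Theta$.

**Assumption D3.** For every $l$ and $y$, the numbers $a_l\cdot\nabla L(y)$ and $a_l\cdot y$ have the same sign (positive, negative or zero).

Under squared error loss, D3 holds for every polyhedron. Since $W'$ is odd and strictly increasing, it also holds for every $W$ satisfying D1 if each inequality bounds some $\theta_i$, $\theta_i-\theta_j$ or $\theta_i+\theta_j$.

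We call $\delta$ a **truncation** of $X$ if
$$|\delta(x)-x|\le C\operatorname{dist}(x,\Theta)\ \text{ for all }x,\qquad\delta(x)\notin\operatorname{int}\Theta\ \text{ for }x\notin\Theta .$$
Truncations are regular. A nearest point of $\Theta$ in any norm is a truncation. So are weighted isotonic regressions, and the restricted maximum likelihood estimator for an elliptical density with strictly decreasing generator.

**Lemma 2.2.1.** Suppose that D1–D3 hold. Assume either that (i) $\delta(x)=x$, or that (ii) $\delta$ is a truncation and $Z$ has support $\mathbb R^k$. Then there are a regular estimator $\delta'$ and a constant $c>0$ such that
$$R(\theta,\delta')\le R(\theta,\delta)-c\,\omega(\theta)^{n+1}\qquad\text{for all }\theta\in\Theta .$$

*Proof.* It is enough to find $\varphi$ with $|\varphi|\le C\omega^n$ and
$$-E[\nabla L(\delta(X)-\theta)\cdot\varphi(X)]\ge c\,\omega(\theta)^{n+1}. \tag{2.17}$$
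Indeed, $n(1+\tau)\ge n+1$. So by (2.1), the remainder in the first order expansion of $R(\theta,\delta+\varepsilon'\varphi)$ is at most $C\varepsilon'^{\,1+\tau}\omega(\theta)^{n+1}$. We may then take $\delta'=\delta+\varepsilon'\varphi$ with $\varepsilon'$ small.

(i) Let $\psi_0(u)=\int_u^\infty(1+|r|)^{-n-1}dr$ and $\varphi(x)=\sum_la_l\psi_0(D_l(x))$. Write $u=D_l(\theta)$. By $E\nabla L(Z)=0$ and D3, there is $c_2>0$ such that
$$\begin{aligned}-E[a_l\cdot\nabla L(Z)\,\psi_0(D_l(X))]&=E\big[|a_l\cdot\nabla L(Z)|\,|\psi_0(u)-\psi_0(u+a_l\cdot Z)|\big]\\&\ge c_2(1+u)^{-n-1}.\end{aligned} \tag{2.18}$$
Summation over $l$ gives (2.17).

(ii) For positive constants $K_1,K_2$ chosen below, let
$$\psi=\psi_0-K_11_{(0,1)}+K_21_{(-\infty,0]},\qquad\varphi(x)=\sum_la_l\,\psi(D_l(\delta(x))).$$
Fix $l$, and write $u=D_l(\theta)$, $U=D_l(\delta(X))$ and $\xi=a_l\cdot\nabla L(\delta(X)-\theta)$. By D3, $\xi$ has the sign of $U-u$. Also $|\delta(X)-\theta|\le C|Z|$. The $l$th term on the left of (2.17) is $I_0+K_1I_1+K_2I_2$, where
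$$I_0=-E[\xi\psi_0(U)],\qquad I_1=E[\xi;\ 0<U<1],\qquad I_2=-E[\xi;\ U\le0]\ge0 .$$
All three quantities are bounded in $\theta$.

Since no inequality is redundant, the polyhedron $\{D_l=0,\ D_{l'}\ge4\kappa_0\text{ for }l'\ne l\}$ is nonempty for some $\kappa_0\in(0,1/4)$. The distance to a nonempty polyhedron is at most a constant times the largest violation of its constraints (Hoffman, 1952). So, when $u$ is bounded, this polyhedron contains a point $y$ at bounded distance from $\theta$.

On the open ball of radius $\kappa_0$ about $y+2\kappa_0a_l$, we have $\delta(x)=x$ and $\kappa_0<D_l(x)<1$. On a sufficiently small half-ball $\{|x-y|<c,\ D_l(x)<0\}$, the point $\delta(x)$ satisfies all the other inequalities strictly, which forces $D_l(\delta(x))\le0$. By full support, $X$ falls in each of these two sets with probability bounded below, uniformly for bounded $u$. This has two consequences.

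* $I_2$ is bounded below by a positive constant on each range $0<u_0\le u\le u_1$.
* $I_1\ge c-Cu^\tau$ for $u\le\kappa_0/2$. Indeed, the event $\{\kappa_0<U<1\}$ contributes at least $c$. Negative contributions come only from $\{0<U<u\}$, where $|\xi|\le Cu^\tau(1+|Z|)^q$ by (2.1) and D3.

Choose $u_0>0$ and then $K_1$ so that $I_0+K_1I_1\ge c_2$ for $u\le u_0$.

The integrands of $I_0$ and of the left side of (2.18) differ only when $|Z|\ge d(\theta)$. Both $\psi_0(U)$ and $\psi_0(D_l(X))$ are at most $C(1+|Z|)/(1+u)$. Further, $|I_1|\le C(1+u)^{-n-2}$ by the moment assumption, and $u\ge d(\theta)$. Hence, for all $\theta\in\Theta$,
$$I_0+K_1I_1\ge c_2(1+u)^{-n-1}-C\,\omega(\theta)^{n+1}/(1+u).$$
Choose $u_1>u_0$ with $C/(1+u_1)\le c_2/(2l_0)$. Then choose $K_2$ so that the $l$th term is at least $c_2$ for $u_0\le u\le u_1$. These choices can be made for all $l$ at once. In every case the $l$th term is at least
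$$c_2(1+D_l(\theta))^{-n-1}-\frac{c_2}{2l_0}\,\omega(\theta)^{n+1}.$$
Summation over $l$ gives (2.17). $\square$

The main dominance result follows.

**Theorem 2.2.1.** Let $\Theta$ be a polyhedron as above that is not exceptional, and suppose that D1–D3 hold.

(i) If $Z$ has support $\mathbb R^k$, then for every truncation $\delta$ there is an admissible proper Bayes estimator $\delta_\pi$ with
$$R(\theta,\delta_\pi)<R(\theta,\delta)\qquad\text{for all }\theta\in\Theta .$$

(ii) With no condition on the support, for every regular $\delta$ and every $\varepsilon\in(0,1]$ there is an admissible proper Bayes estimator $\delta_\pi$ with
$$R(\theta,\delta_\pi)<(1-\varepsilon)R(\theta,\delta)+\varepsilon r_0\qquad\text{for all }\theta\in\Theta .$$

*Proof.* For (i), apply Theorem 2.1.1 to the estimator $\delta'$ of Lemma 2.2.1(ii), with allowance $c\,\omega^{n+1}$.

For (ii), take $\delta'$ from Lemma 2.2.1(i). The estimator $(1-\varepsilon)\delta+\varepsilon\delta'$ is regular. By convexity, its risk is at most $(1-\varepsilon)R(\theta,\delta)+\varepsilon r_0-c\varepsilon\omega(\theta)^{n+1}$. Apply Theorem 2.1.1 to it. $\square$

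**Corollary 2.2.1.** Suppose that D1 and D2 hold.

(i) Let $k\ge3$, and let $\Theta$ be the cone of a nontrivial partial order, such as $\theta_1\le\dots\le\theta_k$. Let $\delta_I$ be the isotonic regression of $X$ with equal weights. For every $\varepsilon\in(0,1)$, some admissible minimax proper Bayes estimator satisfies
$$r_0-R(\theta,\delta_\pi)>(1-\varepsilon)\{r_0-R(\theta,\delta_I)\}\qquad\text{for all }\theta\in\Theta.$$
If $Z$ has support $\mathbb R^k$, this also holds with $\varepsilon=0$.

(ii) If $\Theta=\mathbb R^k$ with $k\ge5$, some admissible minimax proper Bayes estimator has risk below $r_0$ everywhere.

*Proof.* The BLEE is minimax on $\mathbb R^k$ (Kiefer, 1957). It remains minimax on any set that has a sequence of translates increasing to $\mathbb R^k$ (Marchand and Strawderman, 2012, Theorem 1). So $r_0$ is the minimax risk in both cases.

In (i), the cone is not exceptional and D3 holds. Also $L(\delta_I(x)-\theta)\le L(x-\theta)$ for all $x$ and all $\theta\in\Theta$ (Robertson et al., 1988, Theorem 1.6.1), so $R(\theta,\delta_I)\le r_0$. Now apply Theorem 2.2.1. For (ii), apply Theorem 2.1.1 with $\delta=X$ and $\omega=0$. $\square$

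For example, part (i) with $\varepsilon=0$ covers independent logistic, Laplace or Gumbel errors, with unequal scales, under $\sum_i|\delta_i-\theta_i|^p$ for any $p>1$.

**Remark 2.2.1.** Some support condition is needed in Theorem 2.2.1(i). Take $\Theta=[0,1]$, $f(z)=(1-|z|)_+$ and squared error loss. The projection of $X$ onto $[0,1]$ is the posterior mean for the prior with equal masses at $0$ and $1$. No estimator can therefore have strictly smaller risk at both endpoints.

## 3. An application to the normal distribution: the exceptional parameter spaces

Let $X\sim N_k(\theta,\Sigma)$, with $\Sigma$ known and positive definite, and let $W(t)=t^2$. Assumptions D1 and D2 hold, and D3 holds for every polyhedron. We use the information inequality, in the spirit of Strawderman (1972), to treat the sets excluded in Section 2.

**Theorem 3.1.** In this model, if $\Theta$ is exceptional, no proper Bayes estimator has risk at most $r_0=\operatorname{tr}\Sigma$ throughout $\Theta$.

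*Proof.* For a probability measure $\pi$, the Bayes estimator is $x+g(x)$ with $g=\Sigma\nabla\log m_\pi$. The function $\log m_\pi(x)+\frac12x^\top\Sigma^{-1}x$ is convex and of at most quadratic growth. So $g$ grows at most linearly. Put
$$\Lambda(\theta)=E\log m_\pi(\theta+Z),\qquad u=e^{\Lambda/2}.$$
The function $u$ is smooth and positive. By Jensen's inequality, $\int_{\mathbb R^k}u^2\le1$.

We have $Eg(X)=\Sigma\nabla\Lambda$ and $E[Z\cdot g(X)]=\operatorname{tr}(\Sigma^2\nabla^2\Lambda)$. Since $E|g(X)|^2\ge|Eg(X)|^2$,
$$R(\theta,\delta_\pi)-r_0\ge2\operatorname{tr}(\Sigma^2\nabla^2\Lambda)+|\Sigma\nabla\Lambda|^2=4\operatorname{div}(\Sigma^2\nabla u)/u .$$
Suppose that the risk is at most $r_0$ on $\Theta$. After an affine change of variables, $u$ is positive and superharmonic on the interior of an exceptional set in standard position. There are four cases.

* On $\mathbb R$ or $\mathbb R^2$, $u$ is constant.
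* On $[0,\infty)$, $u$ is concave and hence nondecreasing.
* On $\mathbb R^3$ or $\mathbb R^4$, the minimum principle gives $u(y)\ge c|y|^{2-k}$ for $|y|\ge1$.
* On $\{y_2\ge0\}\subset\mathbb R^2$, it gives $u(y)\ge c\,y_2/|y|^2$ for $|y|\ge1$.

In each case $\int u^2=\infty$, a contradiction. $\square$

On an exceptional set, the conclusion of Theorem 2.1.1 would yield a proper Bayes estimator with risk below $r_0$, either directly or through Lemma 2.2.1(i). So no set can be removed from the list of exceptions. In particular, the condition $k\ge3$ in Corollary 2.2.1(i) and the condition $k\ge5$ in Corollary 2.2.1(ii) are sharp.

## 4. Conclusions

Under power-type losses, isotonic regression of three or more ordered location parameters is strictly dominated by an admissible minimax proper Bayes estimator, for every error density that has full support and satisfies D2. Without full support, a proper Bayes estimator still retains any fraction below one of its improvement over the BLEE.

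The prior depends on the density and on the loss, and we have no closed form for it. Absolute error loss is not covered by D1, and the number of moments in D2 has not been optimized. Non-existence on the exceptional sets is proved here only for normal errors and squared error loss.

## References

Bañuelos, R. and Smits, R. G. (1997). Brownian motion in cones. *Probab. Theory Related Fields* 108, 299–319.

Bhagwat, P., Strawderman, W. E. and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Blumenthal, S. and Cohen, A. (1968). Estimation of two ordered translation parameters. *Ann. Math. Statist.* 39, 517–530.

Bogovskii, M. E. (1979). Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Soviet Math. Dokl.* 20, 1094–1098.

Brown, L. D. (1979). A heuristic method for determining admissibility of estimators, with applications. *Ann. Statist.* 7, 960–994.

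Charras, A. and van Eeden, C. (1991). Bayes and admissibility properties of estimators in truncated parameter spaces. *Canad. J. Statist.* 19, 121–134.

Fourdrinier, D., Kortbi, O. and Strawderman, W. E. (2008). Bayes minimax estimators of the mean of a scale mixture of multivariate normal distributions. *J. Multivariate Anal.* 99, 74–93.

Fourdrinier, D., Strawderman, W. E. and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Ann. Statist.* 26, 660–671.

Garg, N. and Misra, N. (2023). A note on simultaneous estimation of order restricted location parameters of a general bivariate symmetric distribution under a general loss function. arXiv:2309.13880.

Hartigan, J. A. (2004). Uniform priors on convex sets improve risk. *Statist. Probab. Lett.* 67, 285–288.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

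Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 263–265.

Kempthorne, P. J. (1988). Dominating inadmissible procedures using compromise decision theory. In *Statistical Decision Theory and Related Topics IV*, Vol. 1. Springer.

Kiefer, J. (1957). Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 573–601.

Marchand, É. and Strawderman, W. E. (2012). A unified minimax result for restricted parameter spaces. *Bernoulli* 18, 635–643.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

Sacks, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* 34, 751–768.

Shao, P. Y.-S. and Strawderman, W. E. (1996). Improving on the MLE of a positive normal mean. *Statist. Sinica* 6, 259–274.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 385–388.

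Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* 1, 51–55.

Tsukuma, H. and Kubokawa, T. (2008). Stein's phenomenon in estimation of means restricted to a polyhedral convex cone. *J. Multivariate Anal.* 99, 141–164.

van Eeden, C. (2006). *Restricted Parameter Space Estimation Problems*. Springer.
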